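# Robust Inference for Seemingly Unrelated Regression Models with Many Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available theory for tests based on S- and MM-estimators in seemingly unrelated regression keeps the number of equations $m$ fixed. Here their limit distributions are derived when $m$ grows with the sample size $n$. If the number of predictors per equation is bounded, the only growth condition is $m/n\to0$. The scatter matrix is arbitrary, and the elliptical errors need no moments. For likelihood-ratio type tests the result includes local alternatives, and its growth condition is shown to be optimal. The null limit of the MM-statistic is a combination of two chi-squared variables, which corrects the published limit even for fixed $m$. The robust Breusch–Pagan test is valid for $m=o(n)$ when its scaling constant is estimated. With the exact constant it can fail as soon as $m$ is of order $\sqrt n$.

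KEYWORDS: Concentration of measure; Diagonality test; Increasing dimension; MM-estimator; Robust testing

## 1. INTRODUCTION

Systems of regressions with correlated errors arise when several firms, assets or regions are observed over the same periods. Such systems often have many equations and heavy-tailed errors. The seemingly unrelated regression (SUR) model of Zellner (1962) has $m\ge2$ blocks
$$y_j=X_j\beta_j+\varepsilon_j,\qquad j=1,\dots,m,$$
where $X_j$ is an $n\times p_j$ matrix of rank $p_j\ge1$. Put $p=\sum_jp_j$, $X=\mathrm{bdiag}(X_1,\dots,X_m)$ and $\tilde X=(X_1,\dots,X_m)$, and stack the coefficients in $\beta\in\mathbb R^p$. The rows $e_1,\dots,e_n$ of $(\varepsilon_1,\dots,\varepsilon_m)$ are independent and have scatter matrix $\Sigma$.

Bilodeau and Duchesne (2000) brought S-estimators to this model. Peremans and Van Aelst (2018), cited as PV below, added MM-estimators, likelihood-ratio type tests for linear restrictions, and robust Breusch–Pagan tests for diagonality of $\Sigma$. Their Theorems 3 and 5 state scaled chi-squared null limits for fixed $m$ and $p$. Lopuhaä et al. (2023) and Lopuhaä (2025) have since developed S- and MM-estimation for general covariance structures, and Martín (2026) has given robust score tests for SUR models. These results also keep the dimension fixed.

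Results in increasing dimension concern other procedures. Smucler (2019) treats S- and MM-regression with one response, and Couillet et al. (2014) treat monotone M-estimators of scatter. He et al. (2021) study the Gaussian likelihood-ratio test with a common design. Schott (2005) and Baltagi et al. (2012) study sums of squared Pearson correlations.

We show that the tests of PV can be calibrated when $m=o(n)$. The scatter matrix may then have nearly $n^2$ free parameters, and the estimators are global optimizers of non-convex criteria. We first locate these optimizers. We then show that the remainder in their linear expansion is an odd function of the errors with a small Lipschitz constant, so that concentration of measure makes it negligible. Controlling an M-estimator through its sensitivity to the errors is an idea used for convex losses by Lei et al. (2018).

Section 2 gives the assumptions and the distribution of the estimators. Sections 3 and 4 treat linear restrictions and diagonality. The example in Section 5 shows that the growth condition in Section 3 is optimal, and Section 6 concludes. Proofs are in the Appendix.

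## 2. ROBUST ESTIMATORS WITH MANY BLOCKS

### 2.1 S- and MM-estimators

For $\ell=0,1$ let $\rho_\ell(x)=\bar\rho_\ell(x/c_\ell)$. The tuning constants $c_\ell$ may depend on $m$, but stay in a compact subset of $(0,\infty)$. The functions $\bar\rho_\ell$ are fixed and satisfy the usual conditions:

- (C1) $\bar\rho_\ell$ is even and twice continuously differentiable, with $\bar\rho_\ell(0)=0$.
- (C2) $\bar\rho_\ell$ increases strictly on $[0,1]$ and is constant afterwards.

Let $e_i(b)$ be the $i$th residual vector at $b\in\mathbb R^p$. For positive definite $G$ put
$$d_i(b,G)=\{e_i(b)^\top G^{-1}e_i(b)/m\}^{1/2}.$$
Division by $m$ only relabels the losses: the $\rho$-function of PV is $m\rho_\ell(\cdot/\sqrt m)$.

**Definition 1.** The S-estimator $(\hat\beta^{(0)},\hat\Sigma^{(0)})$ minimizes $\det G$ subject to $n^{-1}\sum_i\rho_0(d_i(b,G))\le\delta_0$. The MM-estimator $(\hat\beta^{(1)},\hat\Sigma^{(1)})$ minimizes $\sum_i\rho_1(d_i(b,G))$ subject to $\det G=\det\hat\Sigma^{(0)}$.

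The first constraint is active at a solution, so these are the estimators of PV.

### 2.2 Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $z_i=\Sigma^{-1/2}e_i$ and $\tau_i=|z_i|/\sqrt m$. With $\psi_\ell=\rho_\ell'$, $w_\ell(x)=\psi_\ell(x)/x$ and $\phi_\ell(x)=x\psi_\ell(x)$, define
$$\delta_\ell=\mathrm E\rho_\ell(\tau),\quad \gamma_\ell=\mathrm E\phi_\ell(\tau),\quad \kappa_\ell=\mathrm E\phi_\ell^2(\tau),\quad \alpha_{k\ell}=\mathrm E\psi_k(\tau)\psi_\ell(\tau),$$
$$\eta_\ell=\mathrm E\big[(1-1/m)w_\ell(\tau)+\psi_\ell'(\tau)/m\big].$$
Identifying this $\delta_0$ with the constant in Definition 1 merely fixes the scale of $\Sigma$. Let $H$ be the orthogonal projection on the column space of $\tilde X$, let $s\le p$ be its rank, and let $h=\max_iH_{ii}$. The design is nonrandom, and $m,p,\beta,\Sigma$ may vary with $n$.

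- (A1) The $z_i$ are independent with density $g_m(|z|^2)$, where $g_m$ is strictly decreasing. Moreover, $\inf_m\gamma_\ell>0$ for $\ell=0,1$.
- (A2) $\|(H_{ik})_{i,k\in\mathcal I}\|\to0$ for every sequence of index sets $\mathcal I$ of size $o(n)$.
- (A3) $p=o(n)$ and $hp=o(m)$.

Condition (A1) covers normal and multivariate $t$ errors, including Cauchy errors, with bisquare losses, a fixed breakdown point and $c_1\ge c_0$.

Condition (A2) is in the spirit of Portnoy (1984) and implies $h\to0$. It holds almost surely for i.i.d. predictors of fixed dimension with finite second moments, so conditioning on the design recovers the setting of PV. By the bound in the proof of Lemma 1(a), it also holds on events of probability tending to one for $s=o(n)$ predictors with i.i.d. isotropic, uniformly sub-Gaussian rows.

If the average number of predictors per block is bounded, then under (A2) **condition (A3) is just $m=o(n)$**. Nothing is assumed about the eigenvalues or sparsity of $\Sigma$.

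### 2.3 Asymptotic Distribution

Let $\Omega=X^\top(\Sigma^{-1}\otimes I_n)X$, and let $R$ be an $r\times p$ matrix of fixed rank $r$. Let $\xi_0,\xi_1$ be centered, jointly normal vectors with
$$\mathrm{Cov}(\xi_k,\xi_\ell)=\frac{\alpha_{k\ell}}{\eta_k\eta_\ell}I_r .$$
Since the constants vary with $m$, we write $\approx$ when the Prokhorov distance between two laws tends to zero.

**Theorem 1.** *Under (A1)–(A3), both estimators exist and are unique with probability tending to one. They satisfy*
$$\|\Sigma^{-1/2}\hat\Sigma^{(\ell)}\Sigma^{-1/2}-I\|=o_P(1),\qquad |\Omega^{1/2}(\hat\beta^{(\ell)}-\beta)|^2=O_P(p),$$
*and, jointly for $\ell=0,1$,*
$$(R\Omega^{-1}R^\top)^{-1/2}R(\hat\beta^{(\ell)}-\beta)\approx\xi_\ell .$$

## 3. ROBUST TESTS FOR LINEAR RESTRICTIONS

Consider $H_0:R\beta=q$. The S- and MM-scales are given by
$$\tilde\sigma^2=(\det\hat\Sigma^{(0)})^{1/m},\qquad \hat\sigma^2=\frac{\tilde\sigma^2}{n\delta_1}\sum_i\rho_1\big(d_i(\hat\beta^{(1)},\hat\Sigma^{(1)})\big).$$
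With a subscript $r$ for estimates computed under $H_0$, the statistics of PV are
$$\Lambda_{\rm S}=2nm\log(\tilde\sigma_r/\tilde\sigma),\qquad \Lambda_{\rm MM}=2nm\log(\hat\sigma_r/\hat\sigma).$$

**Theorem 2.** *Assume (A1)–(A3), and let $t=(R\Omega^{-1}R^\top)^{-1/2}(R\beta-q)$ be bounded. With $\vartheta=\gamma_1/(2\delta_1)$,*
$$\Lambda_{\rm S}\approx\frac{\eta_0}{\gamma_0}|\xi_0+t|^2,\qquad
\Lambda_{\rm MM}\approx(1-\vartheta)\frac{\eta_0}{\gamma_0}|\xi_0+t|^2+\vartheta\frac{\eta_1}{\gamma_1}|\xi_1+t|^2 .$$
*In particular, under $H_0$,*
$$\Lambda_{\rm S}\approx\frac{\alpha_{00}}{\eta_0\gamma_0}\chi^2_r,\qquad \Lambda_{\rm MM}\approx\lambda_1\chi^2_r+\lambda_2\tilde\chi^2_r,$$
*where the chi-squared variables are independent and $\lambda_1,\lambda_2$ are the eigenvalues of*
$$\mathrm{diag}\Big(\frac{1-\vartheta}{\eta_0\gamma_0},\frac{\vartheta}{\eta_1\gamma_1}\Big)\begin{pmatrix}\alpha_{00}&\alpha_{01}\\ \alpha_{01}&\alpha_{11}\end{pmatrix}.$$
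*The constants are estimated consistently by replacing expectations with averages over the fitted distances.*

Theorem 3 of PV states that $\Lambda_{\rm MM}$ converges to a multiple of $\chi^2_r$. This holds when $\rho_1=\rho_0$, but not in general. Fix $m$ and take bisquare losses with $c_0<c_1$. Then $\phi_1<2\rho_1$ on $(0,\infty)$, so $0<\vartheta<1$. The matrix $(\alpha_{k\ell})$ is positive definite, because $\psi_0$ and $\psi_1$ are not proportional. Hence $\lambda_1,\lambda_2>0$, and the Laplace transform of the limit decays like $x^{-r}$. That of a multiple of $\chi_r^2$ decays like $x^{-r/2}$. The two terms are already visible in the second-order influence function in Theorem 4 of PV. Their bootstrap tests do not use the incorrect formula.

## 4. ROBUST TEST FOR DIAGONALITY

Now restrict $G$ in Definition 1 to be diagonal. Let $\hat e_{ij}$ and $d_i$ be the residuals and distances of the resulting S-fit ($\ell=0$) or MM-fit ($\ell=1$). The robust Breusch–Pagan statistic is
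$$\mathrm{LM}_\ell=n\sum_{j<k}\frac{\big(\sum_iw_\ell(d_i)\hat e_{ij}\hat e_{ik}\big)^2}{\sum_iw_\ell(d_i)\hat e_{ij}^2\,\sum_iw_\ell(d_i)\hat e_{ik}^2}.$$
Put $m_*=m(m-1)/2$ and $\omega_\ell=m\kappa_\ell/\{(m+2)\gamma_\ell^2\}$. For fixed $m$, Theorem 5 of PV gives $\mathrm{LM}_\ell/\omega_\ell\approx\chi^2_{m_*}$.

Let $\hat\omega_\ell$ be obtained by substituting $\hat\gamma_\ell=n^{-1}\sum_i\phi_\ell(d_i)$ and $\hat\kappa_\ell=n^{-1}\sum_i\phi_\ell^2(d_i)$. Define also
$$v_\ell=\mathrm{Var}\Big[\frac{\phi_\ell^2(\tau)}{\kappa_\ell}-\frac{2\phi_\ell(\tau)}{\gamma_\ell}-k_\ell\rho_0(\tau)\Big],\qquad
k_\ell=\frac2{\gamma_0}\mathrm E\Big[\tau\phi_\ell'(\tau)\Big(\frac{\phi_\ell(\tau)}{\kappa_\ell}-\frac1{\gamma_\ell}\Big)\Big].$$

**Theorem 3.** *Assume (A1), (A2), $p=O(m)$ and $m=o(n)$, and let $\Sigma$ be diagonal. If $m$ is unbounded, assume also that $\bar\rho_0''$ and $\bar\rho_1''$ are Lipschitz.*

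*(a) We have*
$$\sup_x\big|P(\mathrm{LM}_\ell/\hat\omega_\ell\le x)-P(\chi^2_{m_*}\le x)\big|\to0 .$$

*(b) If $m^2=o(n)$, the same holds with $\omega_\ell$ in place of $\hat\omega_\ell$. If $m\to\infty$ and $\liminf v_\ell>0$, then*
$$\frac{\mathrm{LM}_\ell/\omega_\ell-m_*}{m\sqrt{1+v_\ell m^2/(4n)}}\approx N(0,1),$$
*so that $m^2=o(n)$ is then also necessary for this replacement.*

Bisquare losses meet the Lipschitz condition. With $t$ errors of fixed degrees of freedom they give $\liminf v_\ell>0$. Indeed, the limit law of $\tau$ has full support, and near zero the function inside the variance is a polynomial of degree 12. Estimating the constant therefore enlarges the range of the test, even when the error law is known.

## 5. EXAMPLE: PROPORTIONALLY MANY BLOCKS

Let the errors be $N_m(0,I)$, with losses satisfying (A1). Give every block an intercept, and give the first block the additional predictor $x_i=i-(n+1)/2$ with coefficient $t/|x|$. We test whether this coefficient is zero. Here $p=m+1$, $h=O(1/n)$, and (A2) holds.

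**Theorem 4.** *Suppose that $m/n\to\epsilon\in(0,1)$ in this model, and fix $t_1\ne0$. For neither $\Lambda_{\rm S}$ nor $\Lambda_{\rm MM}$ can the conclusion of Theorem 2 hold at both $t=0$ and $t=t_1$.*

Thus $m=o(n)$ cannot be relaxed to $m\le\epsilon n$ in Theorem 2, however small $\epsilon$ is.

## 6. CONCLUSION

The robust tests for the SUR model have explicit limit laws whenever the number of blocks is small relative to the sample size and each block has boundedly many predictors. The MM likelihood-ratio statistic needs a two-term reference distribution, and the diagonality test should use the estimated constant.

Our results concern global optimizers, elliptical errors and a fixed number of restrictions. Optimality is proved for Theorem 2 as a whole, including its local alternatives, and is not claimed for Theorem 3(a). We have not studied the fast and robust bootstrap in increasing dimension.

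## APPENDIX

**Notation.** By passing to subsequences, we may assume that $m$ is constant or tends to infinity. We drop $\ell$ when an argument applies to both losses. The letter $C$ denotes constants, and $M_i$ is row $i$ of a matrix $M$, written as a column.

Write $z_i=\tau_iu_i$, where $u_i$ is uniform on the sphere of radius $\sqrt m$ and independent of $\tau_i$. Let $Z$ and $U$ have rows $z_i$ and $u_i$, and let $W=\mathrm{diag}(w(\tau_i))$. With $c=\max(c_0,c_1)$, call row $i$ *light* if $\tau_i\le c+1$, and *heavy* otherwise.

Replace $(b,G)$ by $\theta=(\mu,T)$, where
$$\mu=\big(X_1(b_1-\beta_1),\dots,X_m(b_m-\beta_m)\big)\Sigma^{-1/2},\qquad T=(\Sigma^{1/2}G^{-1}\Sigma^{1/2})^{1/2}.$$
Then $\mu$ ranges over a $p$-dimensional space $\mathcal L$, with $H\mu=\mu$ and $|\mu|=|\Omega^{1/2}(b-\beta)|$. Let $P_{\mathcal L}$ be the orthogonal projection on $\mathcal L$. Put
$$E=(Z-\mu)T,\quad d_i=|E_i|/\sqrt m,\quad f(x)=m\rho(|x|/\sqrt m),\quad \Phi(\theta)=\sum_if(E_i).$$
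Let $\Psi$ have rows $\nabla f(E_i)=w(d_i)E_i$, and let $\hat\gamma=n^{-1}\sum_i\phi(d_i)$. Increments $(\nu,A)$, with $A$ symmetric, are measured by $|(\nu,A)|_n^2=|\nu|^2+n|A|^2$. Differentiation gives
$$\nabla\Phi(\theta)[\nu,A]=-\langle\Psi T,\nu\rangle+\mathrm{tr}(\Psi^\top ET^{-1}A).\tag{1}$$

For $d=|x|/\sqrt m$ we have
$$\nabla^2f(x)=w(d)I+\{\psi'(d)-w(d)\}xx^\top/|x|^2 .$$
In operator norm this is bounded and uniformly continuous in $x/\sqrt m$, uniformly in $m$. We shall use the spherical moment formula
$$\mathrm E(u^\top Au)^2=\frac m{m+2}\{(\mathrm{tr}A)^2+2|A|^2\}.\tag{2}$$
It shows that $\sum_i(Az_i-\nu_i)^\top\nabla^2f(z_i)(Az_i-\nu_i)$ has expectation
$$\mathcal Q(\nu,A)=\eta|\nu|^2+n(2\pi-\gamma)|A|^2+n(\pi-\gamma)(\mathrm{tr}A)^2,$$
where $\pi=\{(m+1)\gamma+\mathrm E\tau^2\psi'(\tau)\}/(m+2)=\gamma+O(1/m)$.

Both $\eta$ and $\pi$ are bounded away from zero. For $m\to\infty$ this follows from (A1) and $\mathrm Ew(\tau)\ge\gamma/c^2$. For fixed $m$, write the density of $\tau$ as $x^{m-1}\tilde g(x)$ with $\tilde g$ strictly decreasing. Integration by parts gives
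$$m\eta=-\int x^{m-1}\psi\,d\tilde g>0,\qquad (m+2)\pi=-\int x^{m+1}\psi\,d\tilde g>0.$$

Finally, put $L(x,T)=\mathrm E\rho(|Tz-x|/\sqrt m)$. The proof of Theorem 1 rests on seven lemmas, all under (A1)–(A3).

**Lemma 1.** *There are sets $\mathcal G_n=-\mathcal G_n$ with $P(Z\in\mathcal G_n)\to1$ on which the following hold, uniformly in $A$, $T$ and $M=HM$.*

*(a) $\|U\|=O(\sqrt n)$. The numbers $b_i=|Au_i|^2+|M_i|^2$ sum to $O(|(M,A)|_n^2)$, and any $o(n)$ of them sum to $o(|(M,A)|_n^2)$.*

*(b) $\|Z^\top WZ/n-\gamma I\|=o(1)$, $\|HWZ\|=o(\sqrt n)$, and*
$$\sum_i(Az_i-M_i)^\top\nabla^2f(z_i)(Az_i-M_i)=\mathcal Q(M,A)+o(|(M,A)|_n^2).$$

*(c) $n^{-1}\sum_i\{\rho(|Tz_i-M_i|/\sqrt m)-L(M_i,T)\}=o(1)$.*

**Proof.** It suffices to prove the bounds in probability. A variable that is $o_P(1)$ is bounded by a deterministic null sequence on a set of probability tending to one, and we may intersect that set with its negative.

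(a) The $u_i$ are isotropic and uniformly sub-Gaussian. Any given $k$ rows of $U$ therefore have operator norm at most $C(\sqrt k+\sqrt m+x)$, with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $x^2=3k\log(en/k)$ and a union bound. With probability tending to one, for every $k$, every set of $k$ rows has squared operator norm at most $C\{m+k\log(en/k)\}$. Together with (A2) this gives (a).

(b) Write $nH=VV^\top$ with $V^\top V=nI_s$, and let $x_i=(z_i1\{i\text{ light}\},V_i)\in\mathbb R^{m+s}$. Let $\zeta_i$ be either $x_i$ or $u_ix_i^\top/\sqrt m$, and let $a_i$ be a bounded function of $\tau_i$. By the formula for $\nabla^2f$, it suffices to show
$$\sup_{|B|=1}\Big|\sum_i\big(a_i\langle B,\zeta_i\rangle^2-\mathrm Ea_i\langle B,\zeta_i\rangle^2\big)\Big|=o_P(n).$$
Choose $K\to\infty$ with $K^2p=o(n)$, and truncate the squares at $K^2$. Symmetrization and contraction bound the expected truncated supremum by
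$$CK\Big(\sum_i\mathrm E|\zeta_i|^2\Big)^{1/2}\le CK\sqrt{n(m+s)}=o(n).$$
Moreover, $|\langle B,\zeta_i\rangle|\le C|B'u_i|+|B''V_i|$, where $B=(B',B'')$. By (a), only $O(n/K^2)$ terms are truncated, and they sum to $o(n)$. The expected truncation error is also $o(n)$, by $\mathrm E|B'u|^4\le C$ and (A2).

(c) Let $g\sim N_m(0,I)$ and $\varphi(x)=P(x|g_1|\le1)$. Then
$$\varphi(|Tz_i-M_i|)=P_g\big(|g^\top(Tz_i-M_i)|\le1\big)$$
is a mixture of indicators of slabs, evaluated at $(z_i,V_i)$. Slabs have VC dimension $O(m+s)$. The VC inequality therefore proves (c), with rate $\sqrt{(m+s)/n}$, when $\rho$ is replaced by any dilation $\varphi(a\,\cdot)$.

These dilations span a dense subspace of $C_0[0,\infty)$. Indeed, suppose that a finite signed measure $\sigma$ annihilates them. Then $\int N(0,x^2)\sigma(dx)$ vanishes on all symmetric intervals, so it is zero. Hence $\int e^{-y^2x^2/2}\sigma(dx)=0$ for all $y$, and $\sigma=0$. Uniform approximation of $\sup\bar\rho-\bar\rho$ now gives (c). ∎

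From here on, statements with $o$ and $O$ concern arbitrary sequences $Z\in\mathcal G_n$, and so hold uniformly on $\mathcal G_n$.

**Lemma 2.** *If $\log\det T\ge-o(m)$ and $\Phi(\mu,T)\le nm(\delta+o(1))$, then $|(\mu T,T-I)|_n^2=o(nm)$.*

**Proof.** We first show, under the determinant condition, that
$$L(x,T)\le\delta+o(1)\quad\Longrightarrow\quad |T-I|^2+|x|^2=o(m).\tag{3}$$

For fixed $m$ this is the familiar identification argument (cf. Davies, 1987). The pair $(x,T)$ is bounded, since otherwise $L$ approaches $\sup\rho>\delta$ along a subsequence. At a limit point, $\det T\ge1$ and
$$\sup\rho-L(x,T)=\int_0^\infty\psi(y)P(|Tz-x|\le y\sqrt m)\,dy.$$
Each ellipsoid here has at most the volume of the centered ball of radius $y\sqrt m$. It has strictly smaller probability unless it is that ball. Hence the limit point is $(0,I)$.

Let $m\to\infty$. The function $L_0(y)=\mathrm E\rho(\tau y)$ is nondecreasing, with $L_0(1)=\delta$ and slope at least $\gamma/2$ on a fixed neighborhood of 1. A shift cannot increase the probability of a symmetric convex set (Anderson, 1955), so
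$$\mathrm EL_0(|Tu|/\sqrt m)=L(0,T)\le\delta+o(1).\tag{4}$$
For positive semidefinite $D\neq0$ and fixed $\varepsilon>0$,
$$P(u^\top Du\le\varepsilon\,\mathrm{tr}D)\le\sqrt{e\varepsilon}+o(1).\tag{5}$$
To see this, write $u=\sqrt m\,g/|g|$ and apply Markov's inequality to $\exp\{-g^\top Dg/(2\varepsilon\,\mathrm{tr}D)\}$. By (4) and (5), $a=\mathrm{tr}T^2/m$ is bounded.

Let $T'$ be $T$ with its eigenvalues capped at $m^{1/4}$, and let $a'=\mathrm{tr}T'^2/m$. Capping lowers $\log\det T$ by at most $a\sqrt m$. The arithmetic–geometric mean inequality thus gives $a'\ge1-o(1)$. By (2), $|T'u|^2/m$ has variance at most $2a/\sqrt m$, so
$$|Tu|^2/m=a'+u^\top(T^2-T'^2)u/m+o_P(1).$$
Now (4) forces $a'\to1$ and forces the nonnegative middle term to be $o_P(1)$. By (5), $a\to1$. Consequently
$$|T-I|^2/m\le a-2(\det T)^{1/m}+1\le o(1).$$
It follows that $|Tz-x|^2/m=(\tau^2+|x|^2/m)(1+o_P(1))$. The function $y\mapsto\mathrm E\rho(\sqrt{\tau^2+y})$ is nondecreasing, with slope bounded away from zero near $y=0$. Hence $|x|^2=o(m)$, which proves (3).

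The conclusion of (3) implies $L(x,T)=\delta+o(1)$. Therefore $\inf_xL(x,T)\ge\delta-o(1)$. With $M=\mu T$, Lemma 1(c) now shows that $L(M_i,T)\le\delta+o(1)$ for all but $o(n)$ indices. By (3), $|T-I|^2=o(m)$, and $|M_i|^2=o(m)$ for those indices. By (A2), the other rows contribute $o(|M|^2)$ to $|M|^2$. ∎

Call a sequence $\theta=(\mu,T)$ *near* if
$$\|T-I\|=o(1),\qquad |\mu|^2=o(n),\qquad \max_i|\mu_i|^2=o(m).$$
Segments between near points are near.

**Lemma 3.** *At a near point,*
$$\Phi=nm(\delta+o(1)),\quad \hat\gamma=\gamma+o(1),\quad \|E^\top\Psi/n-\gamma I\|=o(1),\quad \|H\Psi\|=o(\sqrt n).$$
*The Hessian form of $\Phi$ is $\mathcal Q+o(|\cdot|_n^2)$, and for $\lambda=o(m)$,*
$$\Phi(\mu,e^{\lambda/m}T)=\Phi(\mu,T)+n(\gamma+o(1))\lambda.\tag{6}$$
*If $\theta'=\theta+(\nu,A)$ is also near and $\lambda=\log(\det T'/\det T)$, then*
$$\begin{aligned}\Phi(\theta')-\Phi(\theta)={}&\big\{\nabla\Phi(\theta)[\nu,A]-n\hat\gamma\,\mathrm{tr}(T^{-1}A)\big\}\\&+n\gamma\lambda+\tfrac12\eta|\nu|^2+n\pi|A|^2+o\big(n|\lambda|+|(\nu,A)|_n^2\big).\end{aligned}\tag{7}$$

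**Proof.** Heavy rows have $d_i>c$ and contribute nothing to the derivatives. Light rows satisfy $|E_i-z_i|=o(\sqrt m)$ uniformly. Hence $\|\Psi-WZ\|=o(\sqrt n)$, and the first four claims follow from Lemma 1.

With $\dot E=(Z-\mu)A-\nu T$, the Hessian form is
$$\sum_i\dot E_i^\top\nabla^2f(E_i)\dot E_i-2\langle\Psi,\nu A\rangle .$$
The last inner product is bounded by $\|H\Psi\||\nu||A|$. On the light rows, $\dot E$ differs from $ZA-\nu$ by $o(|(\nu,A)|_n)$. Lemma 1(b) thus gives the Hessian claim. The derivative in $\lambda$ of the left side of (6) is $n\hat\gamma$, which proves (6).

Finally, $\lambda=o(m)$ for two near points, and expansion of the logarithm gives
$$\mathrm{tr}(T^{-1}A)=\lambda+(\tfrac12+o(1))|A|^2,\qquad \mathrm{tr}A=\lambda+o(\sqrt m|A|).\tag{8}$$
Since $\pi-\gamma=O(1/m)$, Taylor's formula gives (7). ∎

We consider models $\mathcal M\times\mathcal T$. Here $\mathcal M$ is an affine subspace of $\mathcal L$ containing a point $\mu^*$ with $|\mu^*|=O(1)$. The set $\mathcal T$ consists of all positive definite matrices, or of the diagonal ones. A *fit* is an S- or MM-estimate in such a model.

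By (6), a point $(\mu^*,(1+o(1))I)$ satisfies the S-constraint. Lemma 2 confines all feasible points with at least its determinant to a compact set. So S-fits exist, obey the conclusion of Lemma 2, and have $\log\det T=o(m)$. The same comparison applies to MM-fits.

Every fit minimizes its $\Phi$ at the given determinant. Thus, for $A$ in the linear span of $\mathcal T$,
$$\mathrm{tr}(\Psi^\top ET^{-1}A)=n\hat\gamma\,\mathrm{tr}(T^{-1}A),\tag{9}$$
where the multiplier is found by taking $A=T$. If $\mathcal M=\mathcal L$, then also $P_{\mathcal L}(\Psi T)=0$.

**Lemma 4.** *The fits for $\mathcal M=\{0\}$ are near.*

**Proof.** By Lemmas 1(a) and 2, $d_i=(1+o(1))\tau_i$ outside a set $\mathcal I$ of size $o(n)$. Hence $\hat\gamma=\gamma+o(1)$. Also, for every orthogonal projection $\Pi$ of rank $k\ge1$,
$$\sum_{i\notin\mathcal I}w(d_i)|\Pi z_i|^2=nk(\gamma+o(1)).$$
If $\Pi$ is a spectral projection of $T$, then (9) with $A=T\Pi$ gives
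$$\sum_iw(d_i)|\Pi Tz_i|^2=nk(\gamma+o(1)).$$
These identities exclude eigenvalues above $1+\varepsilon$, for any fixed $\varepsilon\in(0,1/2)$.

Let $\Pi$ correspond to the eigenvalues below $1-\varepsilon$, and consider a row with $w(d_i)\ne0$, so that $|Tz_i|\le c\sqrt m$. If $|\Pi u_i|^2>m/2$, then $|\Pi Tz_i|^2\le2c^2|\Pi u_i|^2$. Otherwise $|Tu_i|^2\ge m/8$, so $\tau_i\le C$ and again $|\Pi Tz_i|^2\le C|\Pi u_i|^2$. By Lemma 1(a), the rows in $\mathcal I$ contribute $o(nk)$. The two identities then give $\gamma\le(1-\varepsilon)^2\gamma+o(1)$, a contradiction. ∎

**Lemma 5.** *Let $Z,Z'\in\mathcal G_n$ have the same radii, and put $\varepsilon=|U-U'|$. Let $\mathcal M$ be $\{0\}$ or $\mathcal L$, and suppose that all fits for $Z$ and $Z'$ are near. Then corresponding fits satisfy*
$$|\theta'-\theta|_n+|\Psi'T'-\Psi T|=O(\varepsilon).$$
*In particular, the fits are unique. If $\mathcal M=\mathcal L$, then also*
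$$|\eta(\mu'-\mu)-P_{\mathcal L}(WZ'-WZ)|=o(\varepsilon).\tag{10}$$

**Proof.** Only light rows matter. At a fixed near point, replacing $Z$ by $Z'$ changes these rows of $E$ and $\Psi$ by $O(\varepsilon)$ in Frobenius norm. It therefore changes $\Phi$ by $O(\varepsilon\sqrt{nm})$. By (1), it changes $\nabla\Phi[\nu,A]$ by $O(\varepsilon|(\nu,A)|_n)$.

Put $(\nu,A)=\theta'-\theta$, $D=|(\nu,A)|_n$ and $\lambda=\log(\det T'/\det T)$. The value of $\lambda$ is the same for S- and MM-fits. For the S-fits, optimality of $\theta'$ gives
$$\Phi_{Z'}(\mu,e^{\lambda/m}T)\ge nm\delta_0=\Phi_Z(\theta).$$
By (6), and by exchanging the two samples, $|\lambda|=O(\varepsilon\sqrt{m/n})$. Since $\phi$ is Lipschitz, $|\hat\gamma'-\hat\gamma|=O((\varepsilon+D)/\sqrt{nm})$.

Evaluate $\{\nabla\Phi_Z(\theta')-\nabla\Phi_Z(\theta)\}[\nu,A]$ in two ways. By Lemma 3 it equals $\mathcal Q(\nu,A)+o(D^2)$. By the first-order conditions, and (8) applied in both directions, it equals
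$$n(\hat\gamma'-\hat\gamma)\lambda-n\gamma|A|^2+O(\varepsilon D)+o(D^2).$$
Also $n(\mathrm{tr}A)^2/m=O(\varepsilon^2)+o(D^2)$ by (8). Therefore
$$\eta|\nu|^2+2n\pi|A|^2=O(\varepsilon^2+\varepsilon D)+o(D^2).$$
So $D=O(\varepsilon)$. The bound for $\Psi T$ follows because $\nabla f$ is Lipschitz and $\|\Psi\|=O(\sqrt n)$.

For $\mathcal M=\mathcal L$, evaluate the same gradient difference at $(N,0)$, with $N\in\mathcal L$ and $|N|=1$. This gives
$$\eta\langle\nu,N\rangle+o(D)=\big\langle\{\Psi_{Z'}(\theta')-\Psi_Z(\theta')\}T',N\big\rangle .$$
Integrate $\nabla^2f$ along the segment from $z_i$ to $z_i'$, and use its uniform continuity. Row $i$ of the matrix in braces is then $\nabla f(z_i')-\nabla f(z_i)+o(|u_i'-u_i|)$, uniformly in $i$. This proves (10). ∎

**Lemma 6.** *Let $F$ be an odd matrix-valued function on $\mathcal G_n$ which, for fixed radii, is $K$-Lipschitz in $U$. Given the radii, $F$ agrees on $\mathcal G_n$ with a function $\bar F$ such that*
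$$P(|\langle\bar F,N\rangle|>Kx|N|)\le2e^{-x^2/C}\quad\text{for all }N\text{ and }x>0.$$

**Proof.** Kirszbraun's theorem extends $F$ to all $U$ with the same Lipschitz constant. Let $\bar F$ be the odd part of the extension, which has mean zero. For $m\ge2$, products of spheres of radius $\sqrt m$ satisfy a logarithmic Sobolev inequality with a universal constant. This gives the stated tail bound for centered Lipschitz functions (Ledoux, 2001, Chapter 5). ∎

**Lemma 7.** *In each model, all fits satisfy $|\mu|^2=O_P(p)$. They are near after $\mathcal G_n$ is reduced to a smaller symmetric set of probability tending to one.*

**Proof.** Let $\theta^\circ=(0,T^\circ)$ be the fit in $\{0\}\times\mathcal T$. By Lemmas 4 and 5, $\Psi^\circ T^\circ$ is odd and $O(1)$-Lipschitz, so Lemma 6 applies to it.

*Step 1: a uniform bound for the score.* For $0\le k\le m$ let
$$\mathcal C_k=\{\mu+N:\ \mu\in\mathcal L,\ HN=N,\ \mathrm{rank}\,N\le k\}.$$
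This cone is the image of a quadratic map in $p_{(k)}=p+k(s+m)$ variables. By Warren (1968), $K\ge d$ quadratic polynomials in $d$ variables have at most $(CK/d)^d$ sign patterns. So the halfspaces through the origin with normals in $\mathcal C_k$ have VC dimension $O(p_{(k)})$.

A class of VC dimension $d$ has $L^2$ covering numbers at most $(2/\varepsilon)^{Cd}$ under any probability measure (Vershynin, 2018, Theorem 8.3.18). Under Gaussian measure, halfspaces with unit normals $N,N'$ differ on a set of measure at least $|N-N'|/4$. Hence the unit sphere of $\mathcal C_k$ has covering numbers at most $(C/\varepsilon)^{Cp_{(k)}}$.

By Dudley's inequality (ibid., Theorem 8.1.6), the supremum over this sphere of the process in Lemma 6 exceeds $C(1+x)\sqrt{p_{(k)}}$ with probability at most $2e^{-x^2p_{(k)}}$. Summing over $k$ yields
$$|\langle\Psi^\circ T^\circ,N\rangle|\le K_n\sqrt{p_{(k)}}\,|N|\quad\text{for all }k\text{ and }N\in\mathcal C_k,\qquad K_n=O_P(1).\tag{11}$$

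*Step 2: expansion at an arbitrary fit.* For a fit $\theta$, put $M=\mu T$, $A=T-T^\circ$ and $D=|(M,A)|_n$. Put also
$$\lambda=\log(\det T/\det T^\circ),\qquad \Delta=\mathrm{tr}\{(T^\circ)^{-1}A\}-\lambda\ge0 .$$
Let $r_i$ be the remainder in the first-order expansion of $f(E_i)$ at $T^\circ z_i$, and let $b_i$ be as in Lemma 1(a). Light rows have $|r_i|\le Cb_i$. For a heavy row, $r_i=0$ unless $|E_i|\le c\sqrt m$. In that case
$$|E_i|\ge\tau_i(|T^\circ u_i|-|Au_i|)-|M_i|$$
forces $b_i\ge m/C$, while $|r_i|\le Cm$. Thus $|r_i|\le Cb_i$ for every row.

By Lemma 2, $D^2=o(nm)$, so $b_i=o(m)$ for all but $o(n)$ rows. For those rows, $r_i$ equals half the Hessian form at $z_i$, up to $o(b_i)$. The other rows contribute $o(D^2)$ by Lemma 1(a). Hence (9) and Lemma 1(b) give
$$\Phi(\theta)-\Phi(\theta^\circ)=n\hat\gamma^\circ(\lambda+\Delta)-\langle\Psi^\circ,M\rangle+\tfrac12\mathcal Q(M,A)+o(D^2).$$
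Here $\mathrm{tr}A=o(m)$ and $\mathrm{tr}A=\lambda+\Delta+o(\sqrt m|A|)$. So $(\mathrm{tr}A)^2/m=o(|\lambda|+\Delta+|A|^2)$. Moreover,
$$\gamma\Delta+\tfrac12(2\pi-\gamma)|A|^2\ge(\Delta+|A|^2)/C.$$
For $m\to\infty$ this holds because $\pi-\gamma\to0$. For fixed $m$ it holds because $\Delta=(\frac12+o(1))|A|^2$.

*Step 3: the linear term.* Split $A=A'+A''$ spectrally, with $\|A'\|\le1/2$ and $k=\mathrm{rank}\,A''\le4|A|^2$. Then
$$N=M(T^\circ+A')^{-1}=\mu+\mu A''(T^\circ+A')^{-1}$$
lies in $\mathcal C_k$, and $|N|\le3|M|$. We have
$$\langle\Psi^\circ,M\rangle=\langle\Psi^\circ T^\circ,N\rangle+\langle H\Psi^\circ,NA'\rangle .$$
The last term is $o(D^2)$ by Lemma 3. Since $k(s+m)=o(D^2)$, (11) bounds the first by $O_P(\sqrt p)D+o_P(D^2)$. With probability tending to one we obtain
$$\Phi(\theta)-\Phi(\theta^\circ)\ge n(\gamma+o(1))\lambda+D^2/C-O_P(p).\tag{12}$$

*Step 4: optimality.* By (11) and Lemma 3, $\Phi(\mu^*,T^\circ)=\Phi(\theta^\circ)+O_P(p)$. For the S-fit, rescaling this point by (6) shows that $n\lambda\ge-O_P(p)$. The left side of (12) is zero, so $n|\lambda|+D^2=O_P(p)$.

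The MM-fit has the same $\lambda$, and
$$\Phi(\theta)\le\Phi(\mu^*,e^{\lambda/m}T^\circ)=\Phi(\theta^\circ)+O_P(p).$$
So (12) again gives $D^2=O_P(p)$. In both cases $|A|=o_P(1)$ and $|\mu|^2=O_P(p)$. Finally, $\max_i|\mu_i|^2\le h|\mu|^2=o_P(m)$. ∎

**Proof of Theorem 1.** Existence was shown above. Uniqueness and the two rates follow from Lemmas 5 and 7.

Let $\theta_\ell=(\mu_\ell,T_\ell)$ be the unrestricted fits. By uniqueness, $\eta_\ell\mu_\ell-P_{\mathcal L}(W_\ell Z)$ is odd. By (10), its Lipschitz constant is $o(1)$. For nonrandom $N\in\mathcal L$ with $|N|=1$, Lemma 6 therefore gives
$$\langle\mu_\ell,N\rangle=\frac1{\eta_\ell}\sum_i\psi_\ell(\tau_i)u_i^\top N_i+o_P(1).$$
The coordinates of $(R\Omega^{-1}R^\top)^{-1/2}R(b-\beta)$ are the inner products of $\mu$ with $r$ orthonormal elements of $\mathcal L$. The corresponding sums have the covariances of $(\xi_0,\xi_1)$. Lyapunov's condition holds because $\sum_i\mathrm E(u_i^\top N_i)^4\le3\sum_i|N_i|^4\le3h$. ∎

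**Proof of Theorem 2.** The hypothesis defines an affine space $\mathcal M$ at distance $|t|$ from zero. By Lemma 7, the restricted fits $\theta_{\ell,r}$ are near. Let $Q_\ell$ be the squared distance from $\mu_\ell$ to $\mathcal M$. Theorem 1 gives $Q_\ell\approx|\xi_\ell+t|^2$, jointly in $\ell$.

For both values of $\ell$,
$$\lambda=\log(\det T_{\ell,r}/\det T_\ell)=-\Lambda_{\rm S}/(2n).$$
Apply (7) at $\theta_\ell$, where the term in braces vanishes. Taking $\theta'=\theta_{\ell,r}$ and using $|\nu|^2\ge Q_\ell$ gives a lower bound for the restricted minimum. Taking the projection of $\mu_\ell$ on $\mathcal M$, together with $e^{\lambda/m}T_\ell$, gives an upper bound. For this second point $n|A|^2=O(n\lambda^2/m)=o(n|\lambda|)$. Together the bounds yield
$$\Phi_\ell(\theta_{\ell,r})-\Phi_\ell(\theta_\ell)=\tfrac12(\eta_\ell Q_\ell-\gamma_\ell\Lambda_{\rm S})+o_P(\Lambda_{\rm S}+Q_\ell).$$
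For $\ell=0$ the left side is zero, so $\Lambda_{\rm S}=\eta_0Q_0/\gamma_0+o_P(1)$. Since $\Phi_1(\theta_1)=nm(\delta_1+o_P(1))$,
$$\Lambda_{\rm MM}=\Lambda_{\rm S}+nm\log\frac{\Phi_1(\theta_{1,r})}{\Phi_1(\theta_1)}=\Lambda_{\rm S}+\frac{\eta_1Q_1-\gamma_1\Lambda_{\rm S}}{2\delta_1}+o_P(1).$$
This proves the two limits. Diagonalizing the quadratic form in $(\eta_0\xi_0,\eta_1\xi_1)$ gives the null law. The constants are estimated consistently because $d_i=\tau_i+o(1)$ on light rows and $d_i>c$ on heavy rows. ∎

**Proof of Theorem 3.** Here $\mathcal T$ is diagonal. The projection $P_{\mathcal L}$ acts on column $j$ as the hat matrix $H^{(j)}$ of $X_j$. The fits are near by Lemma 7.

Let $a=1+O_P(n^{-1/2})$ solve $n^{-1}\sum_i\rho_0(a\tau_i)=\delta_0$, and put $\bar\theta=(0,aI)$ and $\bar z_i=az_i$. For a fit, write $T=a(I+A)$ and $M=\mu T\in\mathcal L$, so that $E_i-\bar z_i=A\bar z_i-M_i$. Moments below are conditional on the radii.

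*Step 1: rates.* Let $a_i$ be bounded functions of the radii that vanish on heavy rows. Second moments and the Cauchy–Schwarz inequality give, uniformly in diagonal $A$ and $M\in\mathcal L$,
$$\sum_ia_i\bar z_i^\top(A\bar z_i-M_i)=\mathrm{tr}A\sum_ia_i(a\tau_i)^2+O_P(\sqrt m)|(M,A)|_n.\tag{13}$$
So (7) holds at $\bar\theta$, with the term in braces equal to $O_P(\sqrt m)|\theta-\bar\theta|_n$. For the S-fit, the left side is zero and $\lambda\ge0$. Hence $n\lambda+|\theta-\bar\theta|_n^2=O_P(m)$. For the MM-fit, comparison with $(0,e^{\lambda/m}aI)$ gives the same bound. Therefore
$$|M|^2+n|A|^2+n|\mathrm{tr}A|=O_P(m).\tag{14}$$

*Step 2: the off-diagonal matrix.* Let "off" set the diagonal of a matrix to zero. Put
$$J_i=\mathrm{off}(u_iu_i^\top),\quad \bar\phi_i=\phi(a\tau_i),\quad B=\sum_i\bar\phi_iJ_i,\quad \hat B=\mathrm{off}(E^\top\Psi).$$
By (9), the diagonal entries of $E^\top\Psi$ equal $n\hat\gamma$. Hence
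$$\frac{\mathrm{LM}}{\hat\omega}=\frac{(m+2)|\hat B|^2}{2nm\hat\kappa}.\tag{15}$$
Lemma 3 at $\bar\theta$ gives $\|B\|=o_P(n)$.

Let $N$ be symmetric, with zero diagonal and $|N|=1$. Then $(0,N)$ is $\mathcal Q$-orthogonal to $\theta-\bar\theta$. By (1), (14) and Lemma 3, uniformly in $N$,
$$\langle\hat B,T^{-1}N\rangle-\langle B,N\rangle/a=o_P(\sqrt{nm}).$$
Also $|\langle B,(T^{-1}-I/a)N\rangle|\le C\|B\||A|=o_P(\sqrt{nm})$. Taking $N$ proportional to $\hat B-B$ yields
$$|\hat B-B|^2=o_P(nm).\tag{16}$$
For fixed $m$, the theorem follows from (15), (16), (2) and the central limit theorem for $B$. Assume from now on that $m\to\infty$.

*Step 3: the cross term.* We show that $\langle B,\hat B-B\rangle=o_P(nm)$. This quantity equals $\sum_i\{F(E_i)-F(\bar z_i)\}$, where $F(x)=\nabla f(x)^\top Bx$. Because $\rho''$ is Lipschitz, $\nabla^2f$ is $C/\sqrt m$-Lipschitz, and so $\nabla F$ is $C\|B\|$-Lipschitz. Let $\Gamma$ have rows $\nabla F(\bar z_i)$. By (14),
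$$\langle B,\hat B-B\rangle=\sum_jA_{jj}\zeta_j-\langle\Gamma,M\rangle+o_P(nm),\qquad \zeta_j=\sum_i\Gamma_{ij}\bar z_{ij}.$$

Reversing the sign of $u_i$ leaves $B$ unchanged and reverses only row $i$ of $\Gamma$. The coordinates are exchangeable, and $|\Gamma_i|^2\le Cm\|B\|^2$. Consequently
$$\mathrm E\frac{|P_{\mathcal L}\Gamma|^2}{\|B\|^2}=\sum_{i,j}H^{(j)}_{ii}\,\mathrm E\frac{\Gamma_{ij}^2}{\|B\|^2}\le Cp,$$
and $\langle\Gamma,M\rangle=o_P(nm)$.

Next, fix $j$, and let $J_i^{(j)}$ retain only row and column $j$ of $J_i$. Differentiation gives $\zeta_j=\sum_{i,k}\bar\phi_k\langle J_k,K_i\rangle$, where
$$K_i=(a\tau_i)^2\big\{(\psi'-w)(a\tau_i)\,u_{ij}^2J_i/m+w(a\tau_i)J_i^{(j)}\big\}.$$
The pairs $(J_i,K_i)$ are independent and centered. Both $|K_i|^2$ and $|\langle J_i,K_i\rangle|$ are at most $Cmu_{ij}^2$. For $i\ne k$, (2) gives $\mathrm E\langle J_k,K_i\rangle^2\le Cm$. Therefore
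$$\mathrm{Var}\,\zeta_j=O(nm^2+n^2m),\qquad \mathrm E\zeta_j=O(nm),$$
and the mean does not depend on $j$. By (14),
$$\sum_jA_{jj}\zeta_j=O_P(m^2+m^{3/2}n^{1/2})=o_P(nm).$$
Together with (16), this proves $|\hat B|^2=|B|^2+o_P(nm)$.

*Step 4: the constants.* Put $\bar\gamma=n^{-1}\sum_i\bar\phi_i$ and $\bar\kappa=n^{-1}\sum_i\bar\phi_i^2$. The functions $m\phi(|x|/\sqrt m)$ and $m\phi^2(|x|/\sqrt m)$ have uniformly Lipschitz gradients. Expanding them at $\bar z_i$ and using (13) and (14) gives
$$\hat\gamma=\bar\gamma+O_P(1/n),\qquad \hat\kappa=\bar\kappa+O_P(1/n).\tag{17}$$
Since $|B|^2=O_P(nm^2)$ and $m^2/n=o(m)$, (15) becomes
$$\frac{\mathrm{LM}}{\hat\omega}=\frac{(m+2)|B|^2}{2nm\bar\kappa}+o_P(m).$$

*Step 5: the limit.* The variable $|J_i|^2=m^2-\sum_ju_{ij}^4$ has mean $m^2(m-1)/(m+2)$ and variance $O(m^2)$. With $Y_{ik}=\bar\phi_i\bar\phi_k\langle J_i,J_k\rangle$, it follows that
$$\frac{\mathrm{LM}}{\hat\omega}=m_*+\frac{m+2}{nm\bar\kappa}\sum_{i<k}Y_{ik}+o_P(m).$$
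The sum is degenerate, and by (2) its variance is $\sigma^2\sim n^2m^2\bar\kappa^2$. By de Jong (1987, Proposition 3.2), such a sum is asymptotically normal if the sums over distinct indices of
$$\mathrm EY_{ij}^4,\qquad \mathrm EY_{ij}^2Y_{ik}^2,\qquad \mathrm EY_{ij}Y_{jk}Y_{kl}Y_{li}$$
are all $o(\sigma^4)$.

For symmetric $N$ with zero trace, Jensen's inequality gives $\mathrm E(u^\top Nu)^4\le\mathrm E(g^\top Ng)^4\le C|N|^4$. So the first two sums are $O(n^3m^4)$. Integrating out $u_j$ and $u_l$ by (2) shows that the third is $O(n^4m^2)$. Hence $(\mathrm{LM}/\hat\omega-m_*)/m$ is asymptotically standard normal, and asymptotically independent of the radii. Since $(\chi^2_{m_*}-m_*)/m$ has the same limit, (a) follows.

Finally, use (17), the delta method and
$$a-1=-\frac1{n\gamma_0}\sum_i\{\rho_0(\tau_i)-\delta_0\}+o_P(n^{-1/2}).$$
They show that $\sqrt n(\hat\omega/\omega-1)\approx N(0,v)$, and that this variable is a function of the radii up to $o_P(1)$. Part (b) now follows from
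$$\frac{\mathrm{LM}/\omega-m_*}{m}=\frac{\hat\omega}{\omega}\cdot\frac{\mathrm{LM}/\hat\omega-m_*}{m}+\frac{m-1}2\Big(\frac{\hat\omega}\omega-1\Big).\qquad∎$$

**Proof of Theorem 4.** Here $\tau\to1$ in probability. So $\eta_\ell$ and $\gamma_\ell$ equal $\psi_\ell(1)+o(1)$, and $\alpha_{k\ell}=\psi_k(1)\psi_\ell(1)+o(1)$. Theorem 2 would therefore give both statistics the noncentral limit $\chi_1^2(t^2)$.

The maps $y_1\mapsto\pm y_1+a_1\mathbf 1+\sum_{j\ge2}a_jy_j$ preserve the full and restricted models and all scatter determinants. They thus leave both statistics, and the event that they are defined, unchanged. Let $\Pi$ project on the orthogonal complement of $\mathbf 1,y_2,\dots,y_m$. Each statistic is then a function of $(\Pi y_1,y_2,\dots,y_m)$ that is even in $\Pi y_1$.

For these reduced data, the likelihood ratio of the equal mixture of the alternatives $\pm t_1$ against the null is
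$$e^{-t_n^2/2}\cosh\big(t_n\,x^\top\Pi y_1/|\Pi x|\big),\qquad t_n=t_1|\Pi x|/|x|.$$
Under the null, $x^\top\Pi y_1/|\Pi x|$ is standard normal. The ratio $|\Pi x|^2/|x|^2$ has a beta law with parameters $(n-m)/2$ and $(m-1)/2$, so it tends to $1-\epsilon$.

By the Neyman–Pearson lemma, a test based on either statistic, with a given asymptotic level, has limiting power at most that of the $\chi_1^2$ test with noncentrality $(1-\epsilon)t_1^2$. This is strictly below the power at noncentrality $t_1^2$, so the two limits cannot both hold. ∎
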